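# On Optimal Publication When All but *m* Look-Alike Individuals Are Corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adversary corrupts an individual by learning that individual's record from a source other than the published data. We ask how little a useful release can add to the adversary's confidence about a victim, when $m$ individuals (the victim included) escape corruption and the adversary regards their records as independent draws from one arbitrary prior. We prove that the answer is quantized. For every solvable statistical task on a countable domain, the best growth guarantee, as an infimum over table sizes, is exactly $\min\{1,r/m\}$. The integer $r$ depends only on the task, and is a randomized form of sample compression size. The same formula holds, with a possibly smaller integer, if breaches of negligible probability are tolerated. For distribution-free learning and query release, we also determine the optimum on tables of $n\ge m\ln(4m)$ rows, up to constant factors, a fixed slack in accuracy, and an additive $O(1/n)$. In effect, a published record costs $1/m$ and a published bit costs $1/n$.

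## I. INTRODUCTION

A hospital holds one record per patient, consisting of integer measurements and a binary diagnosis. It plans to release a decision tree with 11 leaves that predicts the diagnosis. Some patients have already revealed their records to an adversary. Tao, Xiao, Li and Zhang [1] call these patients *corrupted*, and show that corruption defeats conventional generalization. They ask for a *$\Delta$-growth guarantee*: no release may raise the adversary's confidence in any statement about a victim by more than $\Delta$. They obtain one by combining perturbation, generalization and sampling.

Their guarantee covers the extreme case where everyone but the victim is corrupted. For unrestricted priors, this case amounts to pure differential privacy [2], [3]. The hospital's plan is then impossible, because on unbounded measurements not even one threshold can be learned privately [4], [5].

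### A. Motivation

Suppose instead that 1000 patients escape corruption, and that the adversary cannot tell them apart. They may be a tiny fraction of the table, and the hospital does not know who they are. What is their presence worth?

The intuition behind $k$-anonymity says that a victim hidden among $m$ look-alikes runs a risk of about $1/m$. Differential privacy gives the look-alikes no credit at all. Many models lie in between (see Section VII), but to our knowledge the best guarantee attainable for a given task and a given amount of corruption has not been determined.

For the hospital, the answer is 1%. Fix any positive excess error below $1/11$. With enough rows, every $\Delta>0.01$ can be guaranteed, and with no number of rows can any $\Delta<0.01$ be guaranteed. Here $0.01=10/1000$, and 10 is the number of thresholds in the tree. This is an instance of a general law.

### B. Contributions

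Throughout, domains are countable, and the $m$ uncorrupted records are independent draws from a common prior.

First, we show that sampling *rounds a growth guarantee down*. Take any publisher with growth $\Delta<1$, and feed it random rows of a larger table. Its growth approaches $\lfloor\Delta m\rfloor/m$ or less, at an explicit polynomial rate (Theorem 1). Consequently, every solvable task has an integer $r$ such that its optimal growth over all table sizes is $\min\{1,r/m\}$, for every $m$ (Theorem 2). Both theorems have versions that tolerate rare breaches.

Second, when no breach is tolerated, we identify $r$ as the number of records to which a solution can be compressed (Theorem 3). On infinite domains, this also gives the optimal $\rho_1$-to-$\rho_2$ guarantee. Limiting the skew of the adversary's prior, as in [1], improves neither optimum.

Third, for distribution-free learning, optimization and query release, we characterize the optimum at a given table size $n\ge m\ln(4m)$ (Theorem 4). Let $e^{-b_r}$ be the best success probability of a non-private algorithm that sees only $r$ random records. Up to constant factors, a fixed slack in accuracy and an additive $O(1/n)$, the optimal growth is $\min_r(r/m+b_r/n)$, capped at 1. The term $r=0$ corresponds to the known characterization of pure private learning [6].

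The guarantees limit what can be inferred about a given individual. They do not imply differential privacy when $r>0$, as an optimal publisher may reveal $r$ records without saying whose they are.

Section II gives the definitions. Sections III, IV and V prove the three groups of results. Section VI applies them to decision trees and marginals. Section VII discusses earlier work, and Section VIII concludes.

## II. PROBLEM SETTINGS

Records belong to a countable set $U$, and releases to a countable set $Y$. A *table* is $x\in U^n$, with $n\ge2$. A *publisher* $M$ releases $y$ with probability $M(y|x)$. The whole record is private. In the terminology of [1], the uncorrupted individuals behave like members of one QI-group. We write $t_+=\max\{t,0\}$.

### A. Privacy

*Definition 1 (Attack):* An *attack at level $m$* consists of a set $H$ of $m$ rows, a victim $o\in H$, fixed records for the rows outside $H$, and a prior $P$ on $U$. The rows in $H$ are drawn independently from $P$, and then $y$ is drawn from $M(\cdot|x)$. For a predicate $Q\subseteq U$, let
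$$P_{prior}(Q)=P(Q),\qquad P_{post}(Q)=\Pr[x_o\in Q\mid y].$$
The *growth* is $\mathrm{gr}(y)=\max_Q\,(P_{post}(Q)-P_{prior}(Q))$. □

Thus $\mathrm{gr}(y)$ is the total variation distance between posterior and prior.

*Definition 2 (Guarantees):* $M$ offers a *$(\Delta,\delta)$-guarantee at level $m$* if every attack at that level satisfies
$$\mathbb E\,(\mathrm{gr}(y)-\Delta)_+\le\delta .$$
For $\rho_1<\rho_2$, it offers a *$\rho_1$-to-$\rho_2$ guarantee* [2] if $P_{prior}(Q)\le\rho_1$ implies $P_{post}(Q)\le\rho_2$, for every such attack and every possible $y$. A prior is *$\lambda$-skewed* [1] if $\max_uP(u)\le\lambda$. □

The case $\delta=0$ is the $\Delta$-growth guarantee of [1], which must hold for every possible release. If $\mathrm{gr}(y)>\Delta$ has probability at most $\delta$ in every attack, then the $(\Delta,\delta)$-guarantee holds. At level 1, Bayes' rule shows that a $(\tanh(\varepsilon/4),0)$-guarantee is the same as $\varepsilon$-differential privacy.

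*Lemma 1:* A $(\Delta,\delta)$-guarantee at level $m$ remains valid (i) if the rows outside $H$ are random, independent of the rows in $H$, and hidden from the adversary; (ii) at every level between $m$ and $n$; and (iii) if the rows are randomly permuted before $M$ is applied.

*Proof:* Reveal, respectively, the hidden rows, the surplus uncorrupted rows other than the victim's, or the permutation. This produces an attack on $M$ at level $m$, with the same prior. The original posterior is an average of the resulting posteriors, and $(\mathrm{gr}-\Delta)_+$ is a convex function of the posterior. Apply Jensen's inequality. □

### B. Utility

*Definition 3 (Task):* A *task* specifies a family of distributions on $U$, and a set of acceptable releases for each. The *failure probability* of $M$ is the supremum, over $P$ in the family, of the probability that its release is unacceptable when $x\sim P^n$. We say that $M$ *solves* the task if this is less than $1/3$. □

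Permuting the rows does not affect the failure probability. By Lemma 1, we may therefore take publishers to be symmetric.

*Definition 4 (Optimal Growth):* $\Delta^*(m)$ is the infimum of those $\Delta$ for which some publisher, on some $n\ge m$ rows, solves the task and offers a $(\Delta,0)$-guarantee at level $m$.

$\Delta^\circ(m)$ is the infimum of those $\Delta$ for which there is a $\beta<1/3$ with the following property. For every $c$, some publisher on some $n\ge m$ rows has failure probability at most $\beta$ and offers a $(\Delta,n^{-c})$-guarantee at level $m$. □

So $\Delta^\circ$ is the optimum when negligible breaches are tolerated, and $\Delta^\circ\le\Delta^*$.

## III. SAMPLING ROUNDS THE GUARANTEE DOWN

### A. Mixing Two Populations

Let $M$ be symmetric, and let $R_0,R_1$ be any distributions on $U$. Denote by $G_k(y)$ the probability of releasing $y$ when $k$ rows are drawn from $R_1$ and $n-k$ from $R_0$, all independently.

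*Lemma 2:* Suppose $M$ offers a $(\Delta,\delta)$-guarantee at level $m$. Let $0\le a\le n-m$, $0<p<1$, and $\pi_j=\binom mjp^j(1-p)^{m-j}$. There is a function $e\ge0$ with $\sum_ye(y)\le\delta$ such that
$$\Big|\sum_{j=0}^m(j-mp)\,\pi_jG_{a+j}(y)\Big|\le m\Delta\sum_{j=0}^m\pi_jG_{a+j}(y)+m\,e(y).\tag{1}$$

*Proof:* Use the prior $pR_1+(1-p)R_0$, and mark each row of $H$ that is drawn from the $R_1$ component. Outside $H$, draw $a$ hidden rows from $R_1$ and the rest from $R_0$. If $J$ counts the marks, then $\Pr[J=j,y]=\pi_jG_{a+j}(y)$.

Given $x_o=u$, the victim is marked with some probability $\phi(u)\in[0,1]$, independently of $y$. The prior mean of $\phi$ is $p$, so its posterior mean is within $\mathrm{gr}(y)$ of $p$. By symmetry,
$$|\mathbb E[J\mid y]-mp|\le m\cdot\mathrm{gr}(y).$$
Multiply by $\Pr[y]$, set $e(y)=\Pr[y](\mathrm{gr}(y)-\Delta)_+$, and use Lemma 1(i). □

### B. The Rounding Theorem

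Given a publisher $M$ on $n$ rows, let $M_N$ be the publisher that draws $n$ rows uniformly with replacement from a table of $N$ rows, and applies $M$ to them.

*Theorem 1:* Suppose $M$ offers a $(\Delta,\delta)$-guarantee at level $m$, with $0\le\Delta<1$. Let $r=\lfloor\Delta m\rfloor$ and $\eta=(r+1-\Delta m)/2$. At every level $h\le N$, the publisher $M_N$ offers an $(r/h+\xi,\ \delta)$-guarantee, where
$$\xi=\frac{8m^3nh}{\eta^2N}.$$
For any task, its failure probability exceeds that of $M$ by at most $n^2/N$.

*Proof:* Except with probability $n^2/N$, no row is drawn twice, and then $M$ receives independent records. This proves the last claim.

For the first claim, we may assume that $M$ is symmetric and $\xi<1$. Note that $r<m$ and $0<\eta\le1/2$. Put $c=2m^3/\eta^2$ and $\tilde G_k=G_k/c^k$.

*Step 1: large counts are dominated by small ones.* Apply (1) with $p=\eta/m$, so that $mp+m\Delta=r+1-\eta$. Omitting the argument $y$,
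$$\sum_j\big(j-(r+1-\eta)\big)\pi_jG_{a+j}\le m\,e.$$
The coefficient is at least $\eta$ when $j>r$, and at least $-m$ otherwise. Hence, for $r<j\le m$,
$$G_{a+j}\le\frac m\eta\sum_{i\le r}\frac{\pi_i}{\pi_j}G_{a+i}+\frac{m}{\eta\pi_j}\,e .$$
We have $\pi_i/\pi_{i+1}\le m/p=m^2/\eta$ and $\pi_0\ge1/2$. So the coefficient of $G_{a+i}$ is at most $(c/2)^{j-i}$, and that of $e$ is at most $c^j$. Dividing by $c^{a+j}$ gives
$$\tilde G_{a+j}\le\sum_{i\le r}2^{-(j-i)}\tilde G_{a+i}+e\le\max_{k<a+j}\tilde G_k+e.$$
Every $k$ with $r<k\le n$ has the form $a+j$ with $j=\min\{k,m\}$ and $0\le a\le n-m$. By induction on $k$,
$$\tilde G_k(y)\le\max_{i\le r}\tilde G_i(y)+e_k(y),\qquad e_k\ge0,\quad\sum_ye_k(y)\le k\delta.\tag{2}$$

*Step 2: a release rarely points to more than $r$ draws from $H$.* Fix any table of $N$ rows and any set $H$ of $h$ rows. Put $q=h/N$, so that $\xi=4cnq$ and $q<1/2$. Let $R_1$ and $R_0$ be the empirical distributions inside and outside $H$. Let $X$ count the draws that land in $H$, and write $W_k=\Pr[X=k]$. Then $\Pr[X=k,y]=W_kG_k(y)$.

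Since $W_{k+1}/W_k\le2nq$, we have $W_kc^k\le(\xi/2)^{k-i}W_ic^i$ for $k\ge i$. Also $W_kc^k\le(nqc)^k\le4^{-k}$. Let $i$ attain the maximum in (2). Then
$$\Pr[X>r,y]\le W_iG_i(y)\sum_{l\ge1}(\xi/2)^l+\sum_{k>r}4^{-k}e_k(y)\le\xi\Pr[y]+e'(y),\tag{3}$$
where $e'\ge0$ and $\sum_ye'(y)\le\delta\sum_kk4^{-k}\le\delta$.

*Step 3: the victim is rarely drawn.* Consider an attack on $M_N$ at level $h$. Inequality (3) survives averaging over the records in $H$. Let $D$ be the event that the victim's row is drawn. The rows of $H$ play symmetric roles, so
$$\Pr[D,y]\le\frac rh\Pr[y]+\Pr[X>r,y].$$
If $D$ fails, the release is independent of the victim's record. Therefore $\mathrm{gr}(y)\le\Pr[D\mid y]$, and
$$\Pr[y]\,(\mathrm{gr}(y)-r/h-\xi)_+\le e'(y).$$
Summing over $y$ finishes the proof. □

For example, at level 100, sampling improves a growth of 0.039 to nearly 0.03. It turns a growth of 0.009 into an arbitrarily small growth at level 1, that is, into differential privacy.

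### C. Quantization

*Theorem 2:* For every solvable task, there are integers $0\le r^\circ\le r^*$ such that, for all $m\ge1$,
$$\Delta^*(m)=\min\{1,r^*/m\},\qquad\Delta^\circ(m)=\min\{1,r^\circ/m\}.$$

*Proof:* Call an integer $r\ge0$ *feasible* if $\Delta^*(m)<(r+1)/m$ for some $m>r$. If $n_0$ rows suffice to solve the task, run the solution on $n_0$ random distinct rows of a larger table. As in Step 3, the growth is at most $n_0/m$. So $n_0$ is feasible. Let $r^*$ be the least feasible integer.

Take a publisher witnessing the feasibility of $r^*$. Apply Theorem 1 with $N=Cn^2$. Choosing $C$ large makes $\xi$ arbitrarily small and keeps the failure probability below $1/3$. Thus $\Delta^*(h)\le\min\{1,r^*/h\}$ for every $h$. If the inequality were strict, then $\min\{r^*,h\}-1$ would be feasible, a contradiction.

The same argument applies to $\Delta^\circ$. The constant $C$ depends only on $\Delta,m,h,\beta$ and the desired $\xi$. Hence $N\le n^{2+\log_2C}$, and a $\delta$ that is negligible in $n$ is negligible in $N$. Finally, $\Delta^\circ\le\Delta^*$ gives $r^\circ\le r^*$. □

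## IV. THE COMPRESSION NUMBER

We now describe $r^*$ without mentioning adversaries. For a tuple of row indices $T\in[n]^r$, repetitions allowed, let $x_T$ be the corresponding tuple of records.

*Definition 5 (Compression Number):* A publisher $A$ is *$r$-compressive* if there are a finite $K$ and a randomized map $\mu$ from $U^r$ to $Y$ such that, for all $x$ and $y$,
$$A(y|x)\le K\,\bar\mu(y|x),\qquad\bar\mu(y|x)=n^{-r}\sum_{T\in[n]^r}\mu(y|x_T).$$
The *compression number* of a task is the least $r$ for which an $r$-compressive publisher solves it. □

This is a randomized form of sample compression [7]. If the release is computed from $r$ selected records and $b$ further bits, then $\mu$ can guess the bits, and $K=2^bn^r$ works.

### A. Privacy Forces Compression

*Lemma 3:* Let $U$ be infinite, $0\le r<m\le n$, $\lambda>0$, $0<\rho_1<1$, and
$$\rho_2<\rho_1+(1-\rho_1)\frac{r+1}m.$$
If $M$ offers a $\rho_1$-to-$\rho_2$ guarantee at level $m$ against all $\lambda$-skewed priors, then $M$ is $r$-compressive.

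*Proof:* Fix a set $Z\subset U$ of $z\ge1/\lambda$ *dummy* values, and a positive $p\le\min\{\lambda,\rho_1\}$. Let $\theta=\lfloor(\rho_1-p)z\rfloor/z$. Taking $z$ large and $p$ small brings $\theta$ close to $\rho_1$. So we may assume that, for some $\eta\in(0,1)$,
$$\frac{\rho_2-\theta}{1-\theta}\le(1-\eta)\frac{r+1}m.$$

Suppose $M(y|x)>0$, and $x$ has more than $r$ non-dummy entries. Choose a set $H$ of $m$ rows containing at least $r+1$ of them, and corrupt the other rows. Let $V$ be the set of non-dummy values in $H$. Use the prior that spreads mass $p$ evenly on $V$ and mass $1-p$ evenly on $Z$. It is $\lambda$-skewed, and gives every value in $V\cup Z$ mass at least $\omega=\min\{p/m,(1-p)/z\}$.

Let $J$ count the rows of $H$ with values in $V$, and put $f=\mathbb E[J\mid y]/m$. For every $Z'\subset Z$ of size $\theta z$, the predicate $V\cup Z'$ has prior at most $\rho_1$. Averaging the guarantee over $Z'$ and over the victims gives $f+\theta(1-f)\le\rho_2$. Hence $\mathbb E[J\mid y]\le(1-\eta)(r+1)$. By Markov's inequality,
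$$\Pr[J\le r,y]\ge\eta\Pr[y]\ge\eta\omega^mM(y|x).$$
So some table $x'$ with $J\le r$ satisfies $M(y|x')\ge\eta\omega^mM(y|x)$. It has fewer non-dummy entries than $x$, and each of them occurs in $x$.

Repeat this step at most $n$ times. We reach a table $x''$ with at most $r$ non-dummy entries, all occurring in $x$, such that
$$M(y|x)\le(\eta\omega^m)^{-n}M(y|x'').$$
Let $\mu(\cdot|u_1,\dots,u_r)$ fill each row with a uniformly chosen item of the list $(Z,u_1,\dots,u_r)$, and run $M$. For a suitable $T$, we have $M(y|x'')\le(z+r)^n\mu(y|x_T)$. None of these constants depends on $x$ or $y$. □

### B. Compression Yields Privacy

Say that $M$ is *$\varepsilon$-private outside $r$ rows* if
$$M(y|x)=\sum_Tg_T(y|x),$$
where $T$ ranges over sets of at most $r$ rows, $g_T\ge0$, and changing one row outside $T$ changes $g_T(y|x)$ by a factor of at most $e^\varepsilon$.

The next proof uses the case distinction of [1, Section V-B]: either the victim owns an exposed row, or the victim does not.

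*Lemma 4:* Let $M$ be $\varepsilon$-private outside $r$ rows, and permute the rows at random before applying it. Then every attack at level $m$ satisfies
$$P_{post}(Q)\le P_{prior}(Q)+(1-P_{prior}(Q))\min\{1,r/m\}+\varepsilon/4.$$

*Proof:* Regard $T$ as a hidden second output, with $\Pr[T,y\mid x]=g_T(y|x)$. Averaging over permutations preserves the condition on $g_T$, and makes the rows of $H$ interchangeable. Hence $\Pr[o\in T\mid y]\le\min\{1,r/m\}$.

Now condition on $y$, on a set $T$ that omits $o$, and on all the other rows. The likelihood of $x_o$ varies by a factor of at most $e^\varepsilon$. So the log-odds of $Q$ rise by at most $\varepsilon$, and its probability rises by at most $\varepsilon/4$. When $o\in T$, bound the probability of $Q$ by 1. □

A common prior is needed here only to share the risk evenly. If the uncorrupted rows have different independent priors, then $\sum_{o\in H}\Pr[o\in T\mid y]\le r$ still holds. The growth is then at most $r/m+\varepsilon/4$ on average over the victims.

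*Lemma 5:* If an $r$-compressive publisher solves a task, then for every $\varepsilon>0$ and all large $N$, the task is solved by a publisher on $N$ rows that is $\varepsilon$-private outside $r$ rows.

*Proof:* Let $A\le K\bar\mu$ solve the task on $n$ rows. For a small $\eta>0$, so does $A'=(1-\eta)A+\eta\bar\mu$. We can write $A'(y|x)=\bar\mu(y|x)\,\psi(y,x)$ with $\eta\le\psi\le K$.

Run $A'$ on the rows selected by a random injection $\iota:[n]\to[N]$. This leaves the failure probability unchanged. With $T$ uniform in $[n]^r$, the probability of releasing $y$ is
$$\sum_{\sigma\in[N]^r}\Pr[\iota(T)=\sigma]\;\mu(y|x_\sigma)\;\mathbb E[\psi(y,x_\iota)\mid\iota(T)=\sigma].$$
A row outside $\sigma$ affects only the last factor, and is selected with conditional probability at most $n/N$. That factor is at least $\eta$, and changes by at most $Kn/N$. So $N\ge Kn/(\eta\varepsilon)$ suffices. □

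*Theorem 3:* For every solvable task, $r^*$ equals the compression number. If $U$ is infinite, then for every $m$, $\lambda\in(0,1]$ and $\rho_1\in(0,1)$:

1. Restricting the adversary to $\lambda$-skewed priors does not change $\Delta^*(m)$.
2. Over all publishers that solve the task, the infimum of $\rho_2$ in a $\rho_1$-to-$\rho_2$ guarantee at level $m$ against $\lambda$-skewed priors is
$$\rho_1+(1-\rho_1)\min\{1,r^*/m\}.$$

*Proof:* Let $r$ be the compression number. Lemmas 4 and 5 give all the upper bounds, with $r$ in place of $r^*$. If $r=0$, nothing remains to be proved. This covers finite $U$, where every publisher is 0-compressive because $\mu$ can guess the whole table.

Otherwise, let $r'=\min\{r,m\}\ge1$. A guarantee with $\rho_2<\rho_1+(1-\rho_1)r'/m$ would make the publisher $(r'-1)$-compressive by Lemma 3, which is impossible. A growth guarantee with $\Delta<r'/m$ implies such a guarantee once $\rho_1$ is small enough. Hence $\Delta^*(m)=\min\{1,r/m\}$ for every $m$, and $r^*=r$. □

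## V. TABLES OF A GIVEN SIZE

The preceding results let the table grow without bound. We now fix $n$, and obtain bounds that are informative on finite domains too.

*Definition 6 (Convex Task):* A *convex task* assigns to each release $y$ a nonempty family $\Phi_y$ of functions $U\to[-1,1]$, and sets
$$\mathrm{err}(y,P)=\sup_{\phi\in\Phi_y}\mathbb E_P\phi.$$
All distributions $P$ are allowed. At accuracy $\alpha$, the acceptable releases are those with $\mathrm{err}(y,P)\le\alpha$. □

For a loss $\ell$ with values in $[0,1]$, the functions $\ell(y,\cdot)-\ell(y',\cdot)$ give the excess risk. For queries $q$ with values in $[0,1]$, the functions $\pm(q-y_q)$ give the maximum error.

Let $\Delta_\alpha(n,m)$ be the infimum of $\Delta$ over publishers on exactly $n$ rows that solve the task at accuracy $\alpha$ and offer a $(\Delta,0)$-guarantee at level $m$. Set it to 1 if there are none. Define $b_r(\alpha)\in[0,\infty]$ by
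$$e^{-b_r(\alpha)}=\sup_\mu\ \inf_P\ \Pr_{u\sim P^r,\ y\sim\mu(\cdot|u)}[\mathrm{err}(y,P)\le\alpha].$$
This measures the information that is still missing after $r$ random records have been seen. Put
$$\Gamma_\alpha(n,m)=\min\Big\{1,\ \min_{r\ge0}\Big(\frac rm+\frac{b_r(\alpha)+1}n\Big)\Big\}.$$

*Theorem 4:* For every convex task, $1\le m\le n$, and $0<\kappa\le1$,
$$\Gamma_\alpha(n,m)\le\Big(7+\frac{2m\ln(4m)}n\Big)\Delta_\alpha(n,m)+\frac4n,\tag{4}$$
$$\Delta_{\alpha+3\kappa}(n,m)\le\frac{320}{\kappa^2}\,\Gamma_\alpha(n,m).\tag{5}$$

The factor in (4) is at most 9 when $m\ln(4m)\le n$, and is always $O(\log 4m)$.

### A. The Lower Bound

*Proof of (4):* Let a symmetric $M$ solve the task with a $(\Delta,0)$-guarantee. We may assume $\Delta\le1/4$. We shall replace nearly all of its input by a fixed record $\bot$, and track the loss in success probability.

Fix $P$. Take $R_1=P$, and let $R_0$ be the point mass at $\bot$. Write $G_k$ for the sum of $G_k(y)$ over the releases acceptable for $P$, so that $G_n>2/3$. Let $F_a(p)=\sum_j\pi_jG_{a+j}$ and $p_0=1/(4m)$.

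The derivative of $F_a$ with respect to $\ln\frac p{1-p}$ is $\sum_j(j-mp)\pi_jG_{a+j}$. By (1), its absolute value is at most $m\Delta F_a$. Moving $p$ between $1/2$ and either $p_0$ or $1-p_0$ thus changes $F_a$ by a factor of at most $(4m)^{m\Delta}$. As $(1-p_0)^m\ge3/4$,
$$G_n\le\tfrac43F_{n-m}(1-p_0)\le\tfrac43(4m)^{m\Delta}F_{n-m}(1/2).$$

Next, for $a<n-m$, apply (1) at level $m+1$ with $p=1/2$. It states that
$$F_{a+1}(1/2)\le(\tfrac12+\Delta)\big(F_a(1/2)+F_{a+1}(1/2)\big).$$
Since $\frac{1+2\Delta}{1-2\Delta}\le e^{5\Delta}$, it follows that
$$F_{n-m}(1/2)\le e^{5\Delta n}F_0(1/2)\le e^{5\Delta n}(4m)^{m\Delta}F_0(p_0).$$

Finally, let $r=\lfloor2m\Delta\rfloor$. At $p=p_0$, inequality (1) bounds the mean of $j$ under the weights $\pi_jG_j$ by $1/4+m\Delta\le\frac34(r+1)$. Markov's inequality and the previous bounds give
$$\sum_{j\le r}\pi_jG_j\ge\tfrac14F_0(p_0)\ge\tfrac18e^{-5\Delta n}(4m)^{-2m\Delta}.$$
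An algorithm with only $r$ records attains the left side. It draws $j$ with probability $\pi_j$ and, if $j\le r$, pads $j$ of its records with copies of $\bot$ and runs $M$. This algorithm does not depend on $P$. Hence
$$b_r(\alpha)\le5\Delta n+2m\Delta\ln(4m)+3.$$
Together with $r/m\le2\Delta$, this gives (4). □

### B. A Matching Publisher

Fix $r$ with $b_r(\alpha)$ finite, and let $b=b_r(\alpha)+1$. Choose a map $\mu$ on $r$ records that succeeds with probability at least $e^{-b}$ for every $P$. Put
$$s=32(b+r+4)/\kappa^2,\qquad\tau=(b+4)/\kappa,$$
and assume for now that $n\ge2s$. Write $P_x$ for the empirical distribution of the table, and $P_B$ for that of a set $B$ of rows.

*Phase 1 (Sampling):* Put each row in $B$ independently with probability $s/n$. If $B^r$ is empty, release a fixed value and stop.

*Phase 2 (Proposal):* Let $\mu_B$ be the average of $\mu(\cdot|x_T)$ over $T\in B^r$.

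*Phase 3 (Selection):* Release $y$ with probability proportional to $\mu_B(y)w(y)$, where
$$w(y)=\exp\big(-\tau\,(\mathrm{err}(y,P_x)-\alpha-\kappa)_+\big).$$

Phase 3 is the exponential mechanism [8], but with candidates that depend on the data. One row may supply an exceptionally good candidate, and so change the normalizing constant enormously. Phase 1 neutralizes this effect.

*Lemma 6:* This publisher is $(3s/n)$-private outside $r$ rows.

*Proof:* The probability of stopping in Phase 1 does not depend on $x$. Let
$$Z_B=\sum_{T\in B^r}\sum_y\mu(y|x_T)w(y).$$
The remaining probability of $y$ is the sum over $T\in[n]^r$ of
$$g_T(y|x)=\mu(y|x_T)\,w(y)\;\mathbb E\big[\mathbf 1\{T\in B^r\}/Z_B\big].$$
Fix a row $j$ outside $T$. We always have $Z_B\ge Z_{B\setminus j}$, with equality if $j\notin B$. That event has probability $1-s/n$, and is independent of $B\setminus j$. So the expectation lies between $1-s/n$ and 1 times
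$$\mathbb E\big[\mathbf 1\{T\in B^r\}/Z_{B\setminus j}\big].$$
The latter depends on $x_j$ only through $w$. Changing $x_j$ changes $\mathrm{err}(y,P_x)$ by at most $2/n$, and hence $w$ by a factor of at most $e^{2\tau/n}$. Altogether, $g_T$ changes by a factor of at most $e^{4\tau/n}/(1-s/n)\le e^{3s/n}$. □

*Lemma 7:* This publisher solves the task at accuracy $\alpha+3\kappa$.

*Proof:* Fix $x$. Except with probability $e^{-s/8}$, the size $k$ of $B$ is at least $s/2$. Condition on such a $k$, and draw $y$ from $\mu_B$ through a random tuple $T$. We claim that
$$\Pr[\mathrm{err}(y,P_B)\le\alpha,\ \mathrm{err}(y,P_x)>\alpha+\kappa]\le e^{-k\kappa^2/16}\le e^{-b-4}.\tag{6}$$

To see this, condition on $T$ and on a $y$ with $\mathrm{err}(y,P_x)>\alpha+\kappa$. Choose $\phi\in\Phi_y$ whose mean on $x$ exceeds $\alpha+\kappa$. Deleting the rows of $T$ changes its means on $x$ and on $B$ by at most $2r/k\le\kappa/4$ each. The rest of $B$ is a uniform subset of the remaining rows, of size at least $k/2$. For the event in (6), its mean must fall $\kappa/2$ below its expectation. Hoeffding's inequality, which also holds without replacement [9], gives the claim.

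By the choice of $\mu$, the measure $\mu_B$ gives mass at least $e^{-b}$ to $\{y:\mathrm{err}(y,P_B)\le\alpha\}$. By (6) and Markov's inequality, except with probability $2e^{-4}$ over $B$, it gives mass at least $e^{-b}/2$ to $\{y:w(y)=1\}$. For such a $B$, each $y$ is released with probability at most $2e^b\mu_B(y)w(y)$.

Two kinds of failure remain. Releases with $\mathrm{err}(y,P_x)>\alpha+2\kappa$ contribute at most $2e^be^{-\tau\kappa}=2e^{-4}$. For the second kind, let $x\sim P^n$ and $y\sim\mu_B$. The rows outside $T$ are independent draws from $P$, independent of $y$. The argument for (6) then gives
$$\Pr[\mathrm{err}(y,P_x)\le\alpha+2\kappa,\ \mathrm{err}(y,P)>\alpha+3\kappa]\le e^{-n\kappa^2/16}\le e^{-b-4}.$$
These releases contribute at most $2e^{-4}$ as well. The total is at most $e^{-s/8}+6e^{-4}<1/3$. □

*Proof of (5):* Lemmas 4, 6 and 7 give $\Delta_{\alpha+3\kappa}(n,m)\le r/m+2s/n$ when $n\ge2s$. For $n<2s$, the same bound is trivial. Substitute $s=32(b_r(\alpha)+r+5)/\kappa^2$, use $r/n\le r/m$, and minimize over $r$. □

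## VI. CASE STUDIES

### A. Decision Trees

Decision-tree mining is the benchmark task of [1]. Let a record consist of $d\ge1$ unbounded integer attributes and a binary label. The publisher must release a tree with at most $L\ge2$ leaves, with splits of the form $u_i\le t$. For every distribution, its classification error must be within $\alpha$ of the best such tree.

*Theorem 5:* If $0<\alpha<1/L$, then for every $m$,
$$\Delta^*(m)=\Delta^\circ(m)=\min\{1,(L-1)/m\}.$$

*Proof:* Let $k=L-1$. These trees have finite VC dimension, so minimizing the error on a large table solves the task. Each threshold can be lowered to a value that occurs in the table, or else its split can be removed, without reclassifying any row. The tree is then determined by $k$ rows and a bounded number of bits. So $r^*\le k$ by Theorem 3.

By Theorem 2, it remains to show that $\Delta^\circ(k)=1$. We prove that any solution on $n$ rows with a $(\Delta,\delta)$-guarantee at level $k$, where $\Delta<1$, satisfies
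$$\delta\ge\frac{1-\Delta}{2\binom nk}.\tag{7}$$
This rules out a negligible $\delta$. We use Ramsey's theorem, following the approach of [5].

*Step 1: thresholds stick to records.* Fix all attributes but the first at 0, and call the first attribute the *value* of a row. Call $t$ a *change point* of a tree if it labels $t$ and $t+1$ differently. A tree has at most $k$ change points. Let $\nu(x;z,z')$ be the expected number of change points that the released tree has in $[z,z')$.

Fix an integer $l\ge1$. Color each tuple of positive integers $a_1<\dots<a_{n+2}$ by the list of numbers $\lfloor l\,\nu(x;a_i,a_{i+1})\rfloor$. The list is indexed by $i$ and by all ways of forming $x$, namely by giving each row a position in the tuple and a label. There are finitely many colors, so there is an infinite monochromatic set $S_0$.

Take every $l$-th element of $S_0$, and let $S$ consist of the first $Lg$ of these, for a large $g$. Suppose the values of $x$ lie in $S$, that $z<z'$ lie in $S$, and that no value of $x$ lies in $[z,z']$. The interval $[z,z')$ contains $l$ disjoint subintervals with endpoints in $S_0$. One of them has $\nu\le k/l$.

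Its endpoints occupy the same position relative to the values of $x$ as $z$ and $z'$ do. Pad both configurations to size $n+2$ with larger elements of $S_0$, and compare colors. We get
$$\nu(x;z,z')\le(k+1)/l.$$

If $z\le t<z'$ for consecutive elements $z,z'$ of $S$, call these the *neighbors* of $t$. Call such a $t$ *loose* if neither neighbor is a value of $x$. The unused points of $S$ form at most $n+1$ runs. Hence, for every $x$ with values in $S$, a loose change point occurs with probability at most $(n+1)(k+1)/l$.

*Step 2: the attack.* Split $S$ into $L$ consecutive groups of $g$ points, and label the groups alternately. Let $P$ be uniform on these labeled points. Some tree has error 0. As $\alpha<1/L$ and $g$ is large, an acceptable tree is correct on at least two points of each group. It therefore has exactly $k$ change points, and they have disjoint pairs of neighbors.

Draw $x\sim P^n$. Choose a random set $H$ of $k$ rows and a victim in it, and reveal the other rows. Let $Q_y$ be the predicate that a row's value is a neighbor of a change point of $y$. Then $P(Q_y)\le2/g$. Let $E$ be the event that $y$ is acceptable and no corrupted row satisfies $Q_y$. The adversary can recognize $E$.

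For large $g$, with probability at least $1/2$ the tree is acceptable and no two rows have values that are equal or consecutive in $S$. In that case, at most $k$ rows satisfy $Q_y$. Hence $\Pr[E]\ge1/(2\binom nk)$.

On $E$, if no change point is loose, all $k$ rows of $H$ satisfy $Q_y$, including the victim's. Averaging the guarantee over these attacks gives
$$\delta\ge\Pr[E]\,(1-2/g-\Delta)-(n+1)(k+1)/l.$$
Letting $g$ and $l$ tend to infinity proves (7). □

Thus every positive integer occurs in Theorem 2. The hospital of Section I is the case $L=11$, $m=1000$.

### B. Marginals

Let $U=\{0,1\}^d$. The publisher must release rational estimates of all $d$ attribute means, each within $\alpha$. Under pure differential privacy, the required privacy parameter has order $d/n$ [10].

*Corollary 1:* Fix $0<\alpha<1/2$. For all $d$, and all $m,n$ with $m\ln(4m)\le n$,
$$\Delta_\alpha(n,m)+\frac1n=\Theta\Big(\min\Big\{1,\ \frac1m\ln\Big(1+\frac{dm}n\Big)\Big\}\Big),$$
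where the constants depend only on $\alpha$.

*Proof:* We first bound $b_r$ from below. Fix $\alpha'\in(\alpha,1/2)$. Let the attributes be independent, with means $1/2\pm\alpha'$ and uniformly random signs. An accurate release determines all the signs. From $r$ records, the best guess of one sign errs with probability at least $(1-2\alpha')^r/2$. The coordinates are independent, so
$$b_r(\alpha)\ge\tfrac d2(1-2\alpha')^r.$$

For an upper bound, let $\eta=e^{-2\alpha^2r}/2$, and fix a grid of $g=O(1/\alpha)$ points that approximates $[0,1]$ within $\alpha$. Start from the sample means (arbitrary values if $r=0$). Independently replace each by a random grid point with probability $\eta$. If $k$ sample means are inaccurate, this succeeds with probability at least $(\eta/g)^k(1-\eta)^d$. Hoeffding's inequality gives $\mathbb Ek\le4d\eta$. By Jensen's inequality,
$$b_r(\alpha)\le4d\eta\ln(g/\eta)+2d\eta=O(de^{-\alpha^2r}).$$

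For any fixed $c>0$, the minimum of $r+te^{-cr}$ over integers $r\ge0$ is $\Theta(\ln(1+t))$. Take $t=dm/n$, and note that $1/n=O(\ln(1+t)/m)$. So both $\Gamma_\alpha$ and $\Gamma_{\alpha/2}$ have the stated order. Apply (4) at accuracy $\alpha$, and (5) at accuracy $\alpha/2$ with $\kappa=\alpha/6$. □

Up to about $n/d$ uncorrupted individuals therefore give no asymptotic benefit. Beyond that point, the dependence on $d$ changes from linear to logarithmic.

## VII. RELATED WORK

Corruption, $\Delta$-growth and $\lambda$-skewed priors are taken from Tao et al. [1], who analyze one publisher under unlimited corruption. The $\rho_1$-to-$\rho_2$ guarantee is due to Evfimievski et al. [2]. Martin et al. [11] and Chen et al. [12] study generalized tables against adversaries with bounded knowledge, including knowledge about other individuals. Noiseless privacy [13], coupled-worlds privacy [14] and Pufferfish [15] are general frameworks that exploit the adversary's uncertainty. Lu and Sridharan [16] recently proposed a measure for adversaries holding part of the data. Our concern is the optimum over all publishers.

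Sampling is known to amplify differential privacy [17], and to turn certain crowd-based conditions into differential privacy [18], [19]. Blanc, Pires and Pitassi [20] prove that every privacy measure satisfying their axioms is equivalent to differential privacy, up to polynomial factors in the sample size. Growth under limited corruption behaves differently. Theorem 1 gives a collapse to differential privacy below $1/m$, whereas Theorems 2 and 5 exhibit a strict hierarchy above it.

Beimel, Nissim and Stemmer [6] characterize pure private learning by the representation dimension, which corresponds to $b_0$. Theorem 4 extends their approach to every level of corruption. Its lower bound replaces the packing argument [10], which needs a bounded likelihood ratio for each row. Its upper bound uses the exponential mechanism [8], with candidates generated from a sample as in private learning with public data [21], [22]. Ben-David et al. [22] relate that model to sample compression and list learning. In our setting no row is declared public, and the publisher chooses which rows to expose.

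Sample compression originates with Littlestone and Warmuth [7]. The impossibility of privately learning one threshold is due to Bun et al. [4] for proper learners, and to Alon et al. [5] in general. The former result corresponds to the case $L=2$, $m=1$ of Theorem 5.

## VIII. CONCLUSIONS

When $m$ individuals with a common prior escape corruption, the best growth guarantee for a solvable task, over all table sizes, is $\min\{1,r/m\}$, where $r$ is its compression number. Any guarantee strictly between two multiples of $1/m$ can be improved by sampling alone. For convex tasks on tables of a given size, Theorem 4 expresses the optimum through the success probabilities of small non-private samples.

Several questions remain. We have not characterized $r^\circ$ combinatorially. The dependence of Theorem 4 on the accuracy slack may not be tight, and its publisher is not claimed to be computationally efficient. It would also be valuable to determine the optimum for every victim when priors vary with public quasi-identifiers.
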